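# On Tunneling and Rapid Mixing in the Hit and Run Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The hit and run process converges for any density on $R^k$, but it may do so very slowly. We determine when a number of steps polynomial in $k$ is enough, from a typical starting point and to a fixed accuracy. No convexity, smoothness or connectedness is assumed. The one restriction is a polynomial bound on an "aspect ratio," which for the uniform distribution on a set is roughly mean radius times mean shadow over volume. Convergence is then rapid if and only if no nearly empty moat separates two sets of substantial mass. Up to a logarithmic factor, the critical width of the moat is the local step length divided by $\sqrt k$.

Necessity rests on a tunneling estimate that holds for every density when $k\ge3$. Two sets of any shape, at distance $d$ in a ball of diameter $D$, exchange stationary mass at most $Ck^2e^{-kd/D}$ per step. The coefficient of $kd/D$ is best possible.

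We also find the worst case among densities on a ball bounded by $\kappa$ times the uniform density. As $k,\kappa\to\infty$, the logarithm of the mixing time from a typical start is asymptotic to $k\operatorname{arccosh}\kappa^{1/k}$.

## 1. Introduction

Diaconis and Freedman (1998) showed that hit and run converges for an arbitrary density, and that no rate holds in that generality. Because the process moves along whole lines, it can pass through regions where the density vanishes. We ask how far this ability goes in high dimension, and which densities can be sampled quickly. The setting is

(1) $k\ge 3$, $f$ is a probability density on $R^k$, and $\phi(dx)=f(x)\,dx$.

Sets and functions are Borel. For a line $L$, let $M_L$ be the integral of $f$ along $L$. From $x$, the kernel $Q$ draws a uniform unit vector $\theta$ and forms $L=\{x+t\theta\}$. If $0<M_L<\infty$, the next point has density $f/M_L$ on $L$; if not, the process does not move. With $\|\cdot\|$ for variation distance, let

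$$\rho(n)=\int\|Q^n_x-\phi\|\,\phi(dx),\qquad T(\alpha)=\min\{n:\rho(n)\le\alpha\}.$$

Thus $T$ is the mixing time from a typical starting point. It is finite by Theorem 2 of Diaconis and Freedman. Throughout, $X$ has law $\phi$, $Y$ is one step from $X$, and $\Phi(A,B)=P\{X\in A,\,Y\in B\}$. The letters $c$ and $C$ are positive absolute constants, which may change from line to line.

Let $dL$ be the measure on lines under which the direction $\theta$ is uniform and the point where $L$ meets $\theta^\perp$ has Lebesgue measure. Let $f^*(L)$ be the essential supremum of $f$ on $L$. Theorem 1 requires

(2) $\displaystyle R=\int|x|\,\phi(dx)$ and $\displaystyle\Gamma=2+R\int f^*(L)\,dL$ are finite.

We call $\Gamma$ the "aspect ratio"; it is unchanged by dilation. If $\phi$ is uniform on a set, $\int f^*dL$ is at most the mean area of the set's shadow divided by its volume. If $f$ is smooth, $\int f^*dL\le\frac12\int|\nabla f|$. If $f\le\kappa f_0$, then $f^*\le\kappa f_0^*$, however irregular $f$ may be.

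The "stride" at $x$ is an upper quantile of the length of one step:

$$\ell_\epsilon(x)=\min\big\{\ell\ge0: Q_x\{y:|y-x|>\ell\}\le\epsilon\big\}.$$

An "$\epsilon$-split" is a pair of disjoint sets $A,B$ with $\phi(A\cup B)\ge1-\epsilon$ and

$$|x-y|\ \ge\ \sqrt{\frac{\log(1/\epsilon)}{k}}\ \min\{\ell_\epsilon(x),\ell_\epsilon(y)\}\quad\text{for all }x\in A,\ y\in B. \tag{3}$$

The rest of the space is the moat. In high dimension, (3) allows the moat to be far narrower than a single step. Let $h(s)$ be the infimum of the $\epsilon\in(0,s)$ for which there is an $\epsilon$-split with $\phi(A),\phi(B)\ge s$. If there is no such $\epsilon$, let $h(s)=s$.

**Theorem 1.** Assume (1) and (2). Let $0<s\le1/100$. Then $h=h(s)$ is positive, and

(a) $T(s/4)\ \ge\ c\,s\,h^{-1/130}/(k^2\log\Gamma)$;

(b) $T(9\sqrt s\,)\ \le\ C\,k\,\Gamma^3\,h^{-22}$.

The exponents are crude. What matters is that they depend on neither $f$ nor $k$, which gives the following at once.

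**Corollary 1.** For each $k\ge3$, let $f_k$ be a density on $R^k$, with aspect ratio bounded by a power of $k$. Then $T(\alpha)$ is bounded by a power of $k$ for each fixed $\alpha>0$ if and only if $1/h(s)$ is bounded by a power of $k$ for each fixed $s\in(0,1/100]$.

Part (a) of Theorem 1 depends on the next result, which puts no condition on $f$ or on the shapes of the sets.

**Theorem 2.** Assume (1). Let $A$ and $B$ be at distance at least $d>0$.

(a) For every $\ell>0$,
$$P\{X\in A,\ Y\in B,\ |X-Y|\le\ell\}\le Ck^2\sqrt{\phi(A)\phi(B)}\ e^{-kd^2/(32\ell^2)}.$$

(b) If $A$ and $B$ lie in a ball of diameter $D$, then
$$\Phi(A,B)\le Ck^2\sqrt{\phi(A)\phi(B)}\ e^{-kd/D}.$$

(c) For any $0<d<D$, there are $f$, $A$, $B$ as in (b) with
$$\Phi(A,B)\ge\frac1{4k^3}\Big(\frac{D-d}{D+d}\Big)^{(k+2)/2}.$$

Taking $d/D$ small in (c) shows that the coefficient of $kd/D$ in (b) cannot be increased. A bound on the length of a step would give only $e^{-ckd^2/D^2}$, which says nothing until $d$ exceeds $D/\sqrt k$. The true range of tunneling is about $D/k$.

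Suppose now that $f$ vanishes off a ball and is at most $\kappa$ times the uniform density there. The Doeblin argument of Diaconis and Freedman bounds the mixing time by a multiple of $k\kappa2^k$. Our last theorem gives the correct exponent for typical starting points.

**Theorem 3.** Fix $0<\alpha<1/4$. Let $T^*(k,\kappa)$ be the supremum of $T(\alpha)$ over all such $f$. If $k\to\infty$ and $\kappa\to\infty$, in any manner, then
$$\log T^*(k,\kappa)\sim k\operatorname{arccosh}\big(\kappa^{1/k}\big).$$
If also $\log\kappa=o(k)$, the right side is asymptotic to $\sqrt{2k\log\kappa}$.

Section 2 has preliminaries. Theorem 2(a, b) is proved in section 3, and Theorem 1 in section 4, where it is applied to non-convex sets. Section 5 treats the example that gives Theorem 2(c) and is extremal in Theorem 3. Earlier work, and the sources of our methods, are discussed in section 6.

## 2. Preliminaries

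Let $v_k$ be the volume of the unit ball, and let $b_k=v_{k-1}/v_k$. Recall that $\sqrt k/3\le b_k\le\sqrt k/2$. Put
$$w(z)=\frac{2}{kv_k|z|^{k-1}}.$$
For $F\ge0$,

$$\int\!\!\int_L\!\int_L F(x,y)\,dx\,dy\,dL=\int_{R^k}\!\int_{R^k}F(x,y)\,w(x-y)\,dx\,dy, \tag{4}$$

because both sides equal the mean over $\theta$ of $\iint F(x,x+t\theta)\,dt\,dx$.

By Fubini's theorem, $\int M_L\,dL=1$, and $(X,Y)$ can be generated line first. Choose $L$ with density $M_L$, and then choose $X$ and $Y$ independently from $f/M_L$ on $L$. Consequently,

$$\Phi(A,B)=\int\frac1{M_L}\Big(\int_{L\cap A}f\Big)\Big(\int_{L\cap B}f\Big)dL. \tag{5}$$

Lines with $M_L=0$ or $\infty$ are understood to contribute nothing. Write $M_{xy}$ for the integral of $f$ along the line through $x$ and $y$. By (4), for $\phi$-almost all $x$,

$$Q_x(dy)=f(y)\,w(x-y)\,dy/M_{xy}. \tag{6}$$

Also, $Q$ is self-adjoint on $L^2(\phi)$ with spectrum in $[0,1]$, since $\langle g,Qg\rangle=E\big[E\{g(X)\,|\,L\}^2\big]$.

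A stationary chain that is in $A$ at time $0$ and outside $A$ at time $n$ must leave $A$ at one of $n$ steps. Therefore

$$\rho(n)\ge\phi(A)\phi(A^c)-n\,\Phi(A,A^c). \tag{7}$$

For the rest of this section, assume (2), and dilate so that $R=1$.

**Lemma 1.** For $t>0$,
$$P\{|X-Y|\le t\}\le2\Gamma t,\qquad P\{|X-Y|>t\}\le 2/t,$$
$$P\{\max(f(X),f(Y))>tM_{XY}\}\le\Gamma/t.$$

*Proof.* We have $E\{f^*(L)/M_L\}\le\Gamma$. Given $L$ and $X$, the chance that $|X-Y|\le t$ is at most $2tf^*(L)/M_L$. This proves the first claim. The others follow from Markov's inequality, since $E|X-Y|\le2$ and $f(X),f(Y)\le f^*(L)$ almost surely. QED

**Lemma 2.** The mutual information $I=E\log\{w(X-Y)/M_{XY}\}$ of $X$ and $Y$ is at most $5k\log\Gamma$.

*Proof.* Let $|L|$ be the distance from $L$ to the origin. Let $p(L)$ be the probability density on lines that is proportional to $e^{-(k-1)|L|}$. The normalizing constant is $v_{k-1}(k-1)!/(k-1)^{k-1}\le v_{k-1}$. Relative entropy is non-negative, so $E\log\{M_L/p(L)\}\ge0$. Hence
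$$I\le E\log\frac{w(X-Y)}{p(L)}\le\log\frac{2b_k}{k}+(k-1)E|L|+(k-1)E\log^+\frac1{|X-Y|}.$$
The first term is negative, and $E|L|\le E|X|=1$. By Lemma 1, the last expectation is at most $1+\log2\Gamma$. Finally, $2+\log 2\Gamma\le5\log\Gamma$ because $\Gamma\ge2$. QED

The next lemma passes from an inequality for bounded functions to convergence from single points. Let $X'$ be an independent copy of $X$.

**Lemma 3.** Suppose that for every $g$ with $|g|\le1$,

$$E\big(g(X)-g(X')\big)^2\le\beta\,E\big(g(X)-g(Y)\big)^2+\eta. \tag{8}$$

Then $\rho(N)^2\le4\beta I/N+4\eta$ for all $N\ge1$.

*Proof.* Step 1. Let $X_0,X_1,\dots$ be the stationary chain. For $n\ge1$, let $q_n$ be the density of $(X_0,X_n)$ relative to $\phi\times\phi$, and let $I_n=E\log q_n(X_0,X_n)$. By data processing, $0\le I_n\le I_1=I$. By stationarity,
$$I_n-I_{n+1}=E\log\frac{q_n(X_1,X_{n+1})}{q_{n+1}(X_0,X_{n+1})}.$$
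This is the mean relative entropy of $Q^n_{X_1}$ with respect to $Q^{n+1}_{X_0}$.

Let $F_n(x)=\sqrt{q_n(x,\cdot)}$, a unit vector in $L^2(\phi)$. Relative entropy dominates the squared $L^2$ distance between square roots of densities. So for some $n\le N$,
$$E\|F_n(Y)-F_{n+1}(X)\|_2^2\le I/N.$$
Write $F=F_n$. We have $1-Q\le1-Q^2$, and conditional expectation minimizes mean square error. Thus
$$E\|F(X)-F(Y)\|_2^2=2\langle F,(1-Q)F\rangle\le2\langle F,(1-Q^2)F\rangle=2E\big\|F(Y)-E\{F(Y)|X\}\big\|_2^2\le\frac{2I}N.$$

Step 2. Let $\xi$ be the isonormal Gaussian process on $L^2(\phi)$, and let $U$ be independent and uniform on $[0,2\pi]$. Put $g(x)=\cos(\xi(F(x))+U)$, in a jointly measurable version. Fix $x,y$ and let $u=\|F(x)-F(y)\|_2^2\le2$. The mean of $(g(x)-g(y))^2$ is $1-e^{-u/2}$, which lies between $u/4$ and $u/2$. Averaging (8) over $g$ gives
$$E\|F(X)-F(X')\|_2^2\le4\beta I/N+4\eta.$$

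Step 3. By the Schwarz inequality, $\|Q^n_x-Q^n_y\|\le\|F(x)-F(y)\|_2$. Since $\phi$ is the mean of $Q^n_{X'}$, we get $\rho(N)\le\rho(n)\le E\|F(X)-F(X')\|_2$. QED

**Lemma 4.** Let $0<s<1/2$ and $\delta>0$.

(a) If $\Phi(S,S^c)\ge\delta$ whenever $s\le\phi(S)\le1-s$, then $\rho(N)^2\le Ck\log\Gamma/(s\delta^2N)+36s$.

(b) If $\Phi(A,B)\ge\delta$ whenever $\phi(A),\phi(B)\ge s$, then $\rho(N)^2\le Ck\log\Gamma/(\delta N)+64s$.

*Proof.* By Lemmas 2 and 3, it is enough to verify (8) with suitable $\beta$ and $\eta$.

In case (a), every $S$ satisfies $\phi(S)\phi(S^c)\le s+\Phi(S,S^c)/(4\delta)$. Put $S=\{g>t\}$ and integrate over $-1\le t\le1$:
$$E|g(X)-g(X')|\le4s+E|g(X)-g(Y)|/(4\delta).$$
The left side of (8) is at most twice this. Since $u/(2\delta)\le s+u^2/(16s\delta^2)$, we may take $\beta=1/(16s\delta^2)$ and $\eta=9s$.

In case (b), choose $q\le q'$ with
$$\phi\{g<q\}\le s\le\phi\{g\le q\},\qquad\phi\{g>q'\}\le s\le\phi\{g\ge q'\}.$$
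Then $E(g(X)-g(Y))^2\ge\delta(q'-q)^2$, while the left side of (8) is at most $(q'-q)^2+16s$. Take $\beta=1/\delta$ and $\eta=16s$. QED

## 3. Proof of Theorem 2, Parts (a) and (b)

Only (1) is assumed here. The difficulty is the denominator $M_{xy}$ in (6), about which nothing is known. We first bound the flow by a quantity that can only increase when $f$ is smoothed. After smoothing, the denominator can be removed. What remains is a fixed operator applied to square roots of densities, and this can be treated like a Schrödinger operator.

For $\delta>0$, let $J$ be the probability density on $R^k$ proportional to $e^{-|z|/\delta}$. Then

$$\int e^{\gamma|z|}J(z)\,dz=(1-\gamma\delta)^{-k}\le4\quad\text{if }0\le\gamma\delta\le1/k. \tag{9}$$

Write $f_A=f1_A$, and let $\psi_A=\sqrt{f_A\star J}$, where $\star$ is convolution. Define $\psi_B$ likewise.

**Lemma 5.** If $0<\delta\le\ell$, then
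$$P\{X\in A,\ Y\in B,\ |X-Y|\le\ell\}\le\frac4\delta\iint_{|x-y|\le2\ell}\psi_A(x)\psi_B(y)\,w(x-y)\,dx\,dy.$$

*Proof.* Let $[u](z,\theta)=\int_{-\ell}^{\ell}u(z+t\theta)\,dt$, and write $E_\theta$ for the mean over $\theta$. Suppose $x,y\in L$ and $|x-y|\le\ell$. The points of $L$ within $\ell$ of both form an interval of length at least $\ell$. So the probability in question is at most
$$\frac1\ell\int\!\!\int_L\frac{[f_A][f_B]}{M_L}\,dz\,dL\ \le\ \frac1\ell\,E_\theta\int_{R^k}\sqrt{[f_A][f_B]}\,dz\ \le\ \frac1\ell\,E_\theta\int_{R^k}\sqrt{[\psi_A^2][\psi_B^2]}\,dz.$$
The first inequality holds because $[f_A]$ and $[f_B]$ are at most $M_L$. For the second, convolution with $J$ preserves integrals and commutes with $[\,\cdot\,]$, while $\sqrt{UV}\star J\le\sqrt{(U\star J)(V\star J)}$ by the Schwarz inequality.

The form of $J$ gives $\psi_A(x+z)\ge e^{-|z|/(2\delta)}\psi_A(x)$. Let $m$ be the maximum of $\psi_A$ on the segment that defines $[\psi_A]$. Then $\psi_A\ge m/2$ on a subsegment of length $\delta$, so $[\psi_A]\ge m\delta/2$. Hence
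$$[\psi_A^2]\le m[\psi_A]\le2[\psi_A]^2/\delta,$$
and likewise for $B$. The probability is therefore at most $2/(\delta\ell)$ times
$$E_\theta\int[\psi_A][\psi_B]\,dz=\iint(2\ell-|x-y|)^+\,\psi_A(x)\psi_B(y)\,w(x-y)\,dx\,dy.\qquad\text{QED}$$

Two identities will be used. Let $Z$ be standard normal in $R^k$, and let $p_t$ be the density of $tZ$. For $0<\tau\le\infty$,

$$\int_0^\tau p_t(z)\,dt=\tfrac12\,w(z)\,E\big\{|Z|^{-1};\ \tau|Z|\ge|z|\big\}. \tag{10}$$

To see this, integrate against a test function, write $Z=|Z|\theta$, and substitute $r=t|Z|$.

Next, let $g$ be bounded and Lipschitz, let $u$ be in the Sobolev space $H^2(R^k)$, and put $\tilde u=e^{-\lambda g}u$. Integration by parts gives

$$-\int e^{-2\lambda g}u\,\Delta u=\int\nabla(e^{-\lambda g}\tilde u)\cdot\nabla(e^{\lambda g}\tilde u)=\int|\nabla\tilde u|^2-\lambda^2\int|\nabla g|^2\tilde u^2. \tag{11}$$

### Proof of part (a)

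We may assume $d\le\ell$, since otherwise the probability is $0$. Put
$$\tau=4\ell/\sqrt k,\qquad\lambda=d/\tau^2,\qquad\delta=\ell/k^2,\qquad g(x)=\min\{\operatorname{dist}(x,A),d\}.$$
Then $g$ is $1$-Lipschitz, $g=0$ on $A$, and $g=d$ on $B$. Since $2\lambda\delta\le1/k$, (9) gives
$$\int e^{2\lambda g}\psi_A^2\le4\phi(A),\qquad\int e^{-2\lambda g}\psi_B^2\le4e^{-2\lambda d}\phi(B).$$

The function $u=p_{\sqrt r}\star\psi_B$ solves $\partial u/\partial r=\frac12\Delta u$. By (11), the derivative in $r$ of $\int\tilde u^2$ is at most $\lambda^2\int\tilde u^2$. So for $t\le\tau$, the Schwarz inequality gives
$$\int\psi_A\,(p_t\star\psi_B)\le4\sqrt{\phi(A)\phi(B)}\ e^{\lambda^2\tau^2/2-\lambda d}=4\sqrt{\phi(A)\phi(B)}\ e^{-kd^2/(32\ell^2)}.$$

The event $\sqrt k/2\le|Z|\le2\sqrt k$ has probability at least $c$. By (10), then, $w(z)\le C\sqrt k\int_0^\tau p_t(z)\,dt$ for $|z|\le2\ell$. Now use Lemma 5, noting that $\sqrt k\,\tau/\delta=4k^2$. QED

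### Proof of part (b)

Take the ball to be the unit ball, so $D=2$. We use Lemma 5 with $\ell=2$ and $\delta=1/k^2$. Put
$$\omega(x)=\max(1,|x|),\qquad g(x)=\operatorname{dist}\big(x/\omega(x),A\big),\qquad\lambda=(k-3)/2.$$
Then $g$ is bounded and Lipschitz, with $|\nabla g|\le1/\omega$ almost everywhere. Also $g=0$ on $A$ and $g\ge d$ on $B$. If $|x|\le1$, then $\omega(x+z)\le e^{|z|}$. So (9) with $\gamma=k-2$ gives

$$\int\omega\,e^{2\lambda g}\psi_A^2\le4\phi(A),\qquad\int\omega\,e^{-2\lambda g}\psi_B^2\le4e^{-2\lambda d}\phi(B). \tag{12}$$

For $m>0$, let $u_m=(m^2-\Delta)^{-1}\psi_B$, which is in $H^2$. The resolvent is convolution with $\int_0^\infty t\,e^{-m^2t^2/2}p_t\,dt$. The integral of this kernel over $m>0$ is $\sqrt{\pi/2}\int_0^\infty p_t\,dt$. Since $E|Z|^{-1}\ge1/\sqrt k$, (10) shows that

$$\iint\psi_A(x)\psi_B(y)\,w(x-y)\,dx\,dy\le2\sqrt k\int_0^\infty\Big(\int\psi_A\,u_m\Big)dm. \tag{13}$$

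Hardy's inequality says that $\int|\nabla\tilde u|^2\ge\frac14(k-2)^2\int\tilde u^2/|x|^2$. Let
$$\eta=\tfrac14(k-2)^2-\lambda^2=\tfrac14(2k-5)\ge k/12,\qquad V_m=m^2+\eta/\omega^2.$$
Multiply the equation $(m^2-\Delta)u_m=\psi_B$ by $e^{-2\lambda g}u_m$ and integrate. By (11) and Hardy's inequality,
$$\int V_m\tilde u_m^2\le\int e^{-\lambda g}\psi_B\,\tilde u_m.$$
By the Schwarz inequality, $\int V_m\tilde u_m^2\le\int e^{-2\lambda g}\psi_B^2/V_m$. A second application gives
$$\int\psi_A\,u_m\le\Big(\int\frac{e^{2\lambda g}\psi_A^2}{V_m}\Big)^{1/2}\Big(\int\frac{e^{-2\lambda g}\psi_B^2}{V_m}\Big)^{1/2}.$$

Integrate over $m$, using the Schwarz inequality once more and the formula $\int_0^\infty dm/V_m=\pi\omega/(2\sqrt\eta)$. By (12), the right side of (13) is at most
$$4\pi\sqrt{k/\eta}\ \sqrt{\phi(A)\phi(B)}\ e^{-\lambda d}.$$
Since $d\le2$, we have $e^{-\lambda d}\le e^3e^{-kd/2}$. Lemma 5 contributes the factor $4k^2$. QED

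## 4. Proof of Theorem 1

Assume (1) and (2), with $R=1$. Write $\Lambda=\log(1/\epsilon)$.

### Proof of part (a)

Let $A,B$ be an $\epsilon$-split with $\epsilon<s$ and $\phi(A),\phi(B)\ge s$. Set aside the following five events:
$$Y\notin A\cup B,\quad|X-Y|>\ell_\epsilon(X),\quad|X-Y|>\ell_\epsilon(Y),\quad|X-Y|\le\epsilon/\Gamma,\quad|X-Y|>1/\epsilon.$$
By reversibility and Lemma 1, their total probability is at most $7\epsilon$.

Cover $(\epsilon/\Gamma,1/\epsilon]$ by at most $1+\log_2(\Gamma/\epsilon^2)$ intervals of the form $(\ell/2,\ell]$. Suppose $X\in A$, $Y\notin A$, none of the five events occurs, and $|X-Y|\in(\ell/2,\ell]$. Then
$$X\in A\cap\{\ell_\epsilon>\ell/2\},\qquad Y\in B\cap\{\ell_\epsilon>\ell/2\}.$$
By (3), these two sets are at distance at least $(\ell/2)\sqrt{\Lambda/k}$. Theorem 2(a) bounds the contribution of each interval by $Ck^2\epsilon^{1/128}$. In total,
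$$\Phi(A,A^c)\le Ck^2(\log\Gamma)\,\epsilon^{1/130}.$$

Since $\phi(A)\phi(A^c)\ge s/2$, (7) gives $T(s/4)\ge s/(4\Phi(A,A^c))$. Let $\epsilon$ approach $h$ through values for which such a split exists. This proves (a), and shows that $h>0$ because $T(s/4)$ is finite. If there is no such split, then $h=s$, and (a) holds because $T(s/4)\ge1$. QED

### Proof of part (b)

We show that any cut with very little flow can be trimmed to a split.

**Proposition 1.** Let $0<\epsilon\le1/8$. If $\Phi(S,S^c)\le2^{-17}\epsilon^{10}/\Gamma$, there is an $\epsilon$-split with $A\subset S$ and $B\subset S^c$.

*Proof.* Write $\Phi=\Phi(S,S^c)$. Let $G=32\Gamma/\epsilon^2$ and $r=64/\epsilon^3$.

Step 1. Call the pair $(x,y)$ "good" if $0<|x-y|\le64/\epsilon^2$ and $\max(f(x),f(y))\le GM_{xy}$. By Lemma 1, $(X,Y)$ fails to be good with probability at most $\epsilon^2/16$.

Step 2. Define the symmetric function
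$$K(x,y)=\min(f(x),f(y))\,w(x-y)\,1\{|x-y|\le r\}.$$
Fix a line $L$, and let $m$ and $m'$ be the integrals of $f$ over $L\cap S$ and $L\cap S^c$. Consider pairs $x\in L\cap S$, $y\in L\cap S^c$ with $|x-y|\le r$. The integral of $\min(f(x),f(y))$ over these pairs is at most
$$2r\min(m,m')\le4r\,mm'/(m+m').$$
By (4) and (5), $\int_S\int_{S^c}K\le4r\Phi$.

Step 3. Let $O(x)$ be whichever of $S$ and $S^c$ does not contain $x$. Call $x$ "regular" if

(i) $f(x)>0$ and (6) holds;

(ii) $Q_x\{y:(x,y)\text{ is not good}\}\le\epsilon/4$;

(iii) $Q_x(O(x))\le\epsilon/4$;

(iv) $\int_{O(x)}K(x,y)\,dy\le\epsilon^4f(x)/(4G)$.

By Markov's inequality, the four conditions fail on sets whose $\phi$-measures are at most
$$0,\qquad\epsilon/4,\qquad8\Phi/\epsilon\le\epsilon/4,\qquad32rG\Phi/\epsilon^4=2^{16}\Gamma\Phi/\epsilon^9\le\epsilon/2.$$
Let $A$ and $B$ be the regular points of $S$ and $S^c$. Then $\phi(A\cup B)\ge1-\epsilon$.

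Step 4. Let $x$ and $x'$ be regular points on opposite sides of the cut, labeled so that $f(x)\ge f(x')$. Put $\ell=\ell_\epsilon(x)$. To prove (3), suppose $|x-x'|<\ell\sqrt{\Lambda/k}$; we derive a contradiction.

Now $\ell>0$, and $Q_x\{|y-x|\ge\ell\}\ge\epsilon$ by the minimality of $\ell$. Let $W$ be the set of $y\notin O(x)$ such that $|y-x|\ge\ell$, the pair $(x,y)$ is good, and
$$|(x-x')\cdot(y-x)|\le2\sqrt{\Lambda/k}\ |x-x'|\,|y-x|.$$
The direction of $y-x$ is $\pm\theta$, and $P\{|\theta_1|>t\}\le2e^{-kt^2/2}$. So the last condition fails with $Q_x$-probability at most $2\epsilon^2\le\epsilon/4$. With (ii) and (iii), this gives $Q_x(W)\ge\epsilon/4$.

For $y\in W$, expanding the square shows that
$$|y-x'|^2\le(1+5\Lambda/k)\,|y-x|^2.$$
Hence $w(y-x')\ge\epsilon^{5/2}w(y-x)$, and $|y-x'|\le|y-x|/\epsilon\le r$. Since $f(x')\le f(x)$ and $(x,y)$ is good,
$$\frac{K(x',y)}{f(x')}\ \ge\ \epsilon^{5/2}\,\frac{f(y)\,w(y-x)}{\max(f(x),f(y))}\ \ge\ \frac{\epsilon^{5/2}}G\cdot\frac{f(y)\,w(y-x)}{M_{xy}}.$$
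Integrate over $W$, which is contained in $O(x')$. By (6), the result is at least $\epsilon^{7/2}/(4G)$. This contradicts (iv) at $x'$. QED

To finish, take $\epsilon=h/2$ and $\delta=2^{-17}\epsilon^{10}/\Gamma$. If $2s\le\phi(S)\le1-2s$, then $\Phi(S,S^c)>\delta$. Otherwise Proposition 1 would give an $\epsilon$-split with both masses at least $s$, contrary to the definition of $h$.

Apply Lemma 4(a) with $2s$ in place of $s$. It gives $\rho(N)^2\le81s$ once $N\ge Ck\log\Gamma/(s^2\delta^2)$. Since $h\le s$, part (b) follows. QED

### An application

The criterion can be checked without convexity, and without regularity of the boundary.

**Corollary 2.** Let $\phi$ be uniform on a compact set $\Omega\subset R^k$ of positive volume, where $k\ge3$. Let $\Omega_1$ be the set of points within distance $1$ of $\Omega$. Let $D,V,C_P\ge1$, and suppose that

(i) $\Omega$ has diameter at most $D$;

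(ii) $\operatorname{vol}\Omega_1\le V\operatorname{vol}\Omega$;

(iii) $\operatorname{var}_\phi g\le C_P\int|\nabla g|^2d\phi$ for all Lipschitz $g$.

Then $T(\alpha)\le(kDVC_P/\alpha)^C$ for $0<\alpha<1$.

*Proof.* Put the origin in $\Omega$. A line that meets $\Omega$ cuts off length at least $2$ in $\Omega_1$, so $\Gamma\le2+DV$.

Let $0<\tau<1$, let $N=\{x\in\Omega:\ell_\epsilon(x)\le\tau\}$, and let $m=\phi(N)$. Let $u$ be the uniform density on the unit ball, and $p=u\star u$. The function $1_N\star u$ vanishes off $\Omega_1$, so the Schwarz inequality gives
$$\int_N\!\int_Np(x-y)\,dx\,dy=\int(1_N\star u)^2\ge m\operatorname{vol}(N)/V.$$
Since $p\le1/v_k$, pairs with $|x-y|\le\tau$ contribute at most $\tau^3\operatorname{vol}N$ to the left side. Since $p$ is also radial and decreasing, $p(z)\le\min(1,|z|^{-k})/v_k\le kw(z)$. By (6), $Q_x(dy)\ge w(x-y)\,dy/D$ on $\Omega$. So the remaining pairs contribute at most $kD\epsilon\operatorname{vol}N$. Therefore
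$$m\le V(\tau^3+kD\epsilon).$$

Take $s=\alpha^2/100$ and $\tau=s^2/(20kVC_P)$. Suppose $A,B$ is an $\epsilon$-split with both masses at least $s$, and $\epsilon\le\tau^3/(kD)$. Then $m\le2V\tau^3\le s/2$. Let $A'$ and $B'$ be the parts of $A$ and $B$ in $\Omega\setminus N$. By (3), they are at distance at least $d=\tau/\sqrt k$.

Apply (iii) to $g=\min\{1,\operatorname{dist}(\cdot,A')/d\}$, whose gradient vanishes almost everywhere on $A'\cup B'$:
$$s^2/4\le C_P\,k\,(\epsilon+m)/\tau^2\le3kVC_P\tau=3s^2/20.$$
This is impossible. So $h(s)\ge\tau^3/(kD)$, and Theorem 1(b) applies. QED

**Remarks.**

(i) The usual boundary measure of a cut does not control the flow across it. By Theorem 2(c), an empty wall of width $D/k$ can pass a flow of order $k^{-3}$ or more. This is why (3) involves a width.

(ii) Theorem 1 concerns the bulk of $\phi$. It gives no lower bound on the spectral gap, and the dependence on the accuracy in Corollary 2 is polynomial.

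(iii) We do not know whether $\Gamma^3$ in Theorem 1(b) can be replaced by a power of $\log\Gamma$.

## 5. The Two Caps

Let $0\le t<1$, and write $t=\tanh a$. The fraction of the unit ball that lies in the cap $\{x_1>t\}$ is
$$\mu(t)=b_k\int_t^1(1-u^2)^{(k-1)/2}\,du.$$
We need the bounds

$$\frac{c\,(\cosh a)^{-(k+1)}}{\sqrt{1+kt^2}}\ \le\ \mu(t)\ \le\ (\cosh a)^{-k}\ \le\ e^{-kt^2/2}. \tag{14}$$

For the upper bound, the cap fits in a ball of radius $\sqrt{1-t^2}=1/\cosh a$. For the lower bound, let $t'^2=t^2+(1-t^2)/k$. Insert the factor $u/t'\le1$ in the integrand on $[t,t']$, and integrate exactly over that interval.

We will use the rearrangement inequality of Baernstein and Taylor (1976). Let $\sigma$ be the uniform distribution on a sphere, and let $K$ be bounded and non-decreasing on $[-1,1]$. Among sets $E,E'$ of given measures, $\int_E\int_{E'}K(x\cdot y)\,d\sigma\,d\sigma$ is largest for concentric caps. Since $\int K(x\cdot y)\,\sigma(dy)$ does not depend on $x$, we may pass to the complement of $E'$: the integral is smallest for opposite caps. This last statement extends to unbounded $K\ge0$ by monotone convergence.

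**Lemma 6.** Suppose $f$ vanishes off the unit ball and $f\le\kappa/v_k$. Let $s=\kappa\mu(\tanh a)$. If $\phi(A),\phi(B)\ge s$, then
$$\Phi(A,B)\ge\frac{s}{2k^3}\,e^{-(k+2)a}.$$

*Proof.* Step 1. Let $\sigma$ be uniform on the unit sphere of $R^{k+2}$. Projection on the first $k$ coordinates carries $\sigma$ to the uniform distribution on the unit ball of $R^k$, and does not increase distances. Let $F$ and $F'$ be the lifts to the sphere of $v_kf_A/\kappa$ and $v_kf_B/\kappa$. They take values in $[0,1]$, and their integrals are at least $\mu(t)$. Since $M_L\le2\kappa/v_k$, (4) and (5) give
$$\Phi(A,B)\ge\frac\kappa k\iint F(x)F'(y)\,|x-y|^{1-k}\,\sigma(dx)\,\sigma(dy).$$

Replace $F$ by the indicator of a set of measure $\mu(t)$ on which the inner integral over $y$ is smallest. This does not increase the double integral. Do the same for $F'$, and then rearrange. The double integral is thus at least its value for the caps $\{x_1>t\}$ and $\{y_1<-t\}$.

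Step 2. That value can be computed exactly. Write
$$x=(u,\sqrt{1-u^2}\,e),\qquad y=(-u',\sqrt{1-u'^2}\,e'),$$
where $u,u'>t$ and $e,e'$ are unit vectors in $R^{k+1}$. Then $|x-y|=|pe-qe'|$, where
$$p^2=(1+u)(1+u'),\qquad q^2=(1-u)(1-u').$$
Here $q<p$, and $|z|^{1-k}$ is harmonic in $R^{k+1}\setminus\{0\}$. So the mean of $|x-y|^{1-k}$ over $e'$ is $p^{1-k}$. Under $\sigma$, the first coordinate has density $b_k(1-u^2)^{(k-1)/2}$. The value is therefore
$$\Big(b_k\int_t^1(1-u)^{(k-1)/2}du\Big)^2=\Big(\frac{2b_k}{k+1}\Big)^2(1-t)^{k+1}\ge\frac{(1-t)^{k+1}}{2k^2}.$$

Step 3. By (14), $\kappa\ge s(\cosh a)^k$. To finish, use $1-t=e^{-a}/\cosh a$ and $\cosh a\le e^a$. QED

**Example 1.** Let $f$ be uniform on the union of the caps $A=\{x_1>t\}$ and $B=\{x_1<-t\}$ of the unit ball. Then

$$\frac{e^{-(k+2)a}}{4k^3}\ \le\ \Phi(A,B)\ \le\ Ck^2e^{-(k-7)a}. \tag{15}$$

*Proof.* Here $\kappa=1/(2\mu(t))$, and the lower bound is Lemma 6 with $s=1/2$.

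For the upper bound, consider a line with $|\theta_1|=u$, at distance $|L|$ from the origin. It can meet both caps only if $u\sqrt{1-|L|^2}\ge t$. The density of $|\theta_1|$ is at most $\sqrt k\,(1-u^2)^{(k-3)/2}$, and $(1-u^2)(1-t^2/u^2)\le(1-t)^2$. So the lines that meet both caps have measure at most
$$v_{k-1}\sqrt k\int_t^1(1-t^2/u^2)^{(k-1)/2}(1-u^2)^{(k-3)/2}\,du\le v_{k-1}\sqrt k\,(1-t)^{k-3}.$$
The integrand in (5) is at most $M_L\le2\kappa/v_k$. Hence $\Phi(A,B)\le k\kappa(1-t)^{k-3}$. Finally, $\kappa\le C\sqrt k\,(\cosh a)^{k+1}$ by (14). QED

Theorem 2(c) is the lower bound in (15), with $t=d/D$.

### Proof of Theorem 3

Let $H(y)=\operatorname{arccosh}(e^y)$. Its derivative is $(1-e^{-2y})^{-1/2}$, so $H$ is increasing and concave, with $H(0)=0$. Multiplying $y$ by $1+o(1)$ therefore multiplies $H(y)$ by $1+o(1)$, uniformly in $y$. Also $H(y)\ge\sqrt{2y}$, and the two are asymptotic as $y\to0$.

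Put $\Theta=kH(k^{-1}\log\kappa)$. Since $\Theta\ge\sqrt{2k\log\kappa}$, both $\log k$ and $\log\log(k\kappa)$ are $o(\Theta)$.

For the upper bound, let $s=\alpha^2/100$, and define $a$ by $\kappa\mu(\tanh a)=s$. By (14), $a\le H(k^{-1}\log(\kappa/s))$. Every $f$ in the class has $\Gamma\le2+\kappa b_k\le k\kappa$. Lemmas 6 and 4(b) give
$$T(\alpha)\le Cs^{-2}k^4\log(k\kappa)\,e^{(k+2)a}.$$
So $\log T^*\le(1+o(1))\Theta$.

For the lower bound, use Example 1, with $t=\tanh a$ chosen so that $2\kappa\mu(t)=1$. The upper bound in (14) gives $kt^2\le2\log2\kappa$. The lower bound in (14) then gives
$$(k+1)\log\cosh a\ge(1-o(1))\log\kappa.$$
Hence $ka\ge(1-o(1))\Theta$. By (7) and (15), $T(\alpha)\ge c(\frac14-\alpha)k^{-2}e^{(k-7)a}$. QED

**Remark.** Theorem 3 is false for the worst starting point. Let $f$ be uniform on the half ball $\{x_1\le0\}$, and start at $(1,0,\dots,0)$. The process cannot move unless $|\theta_1|\ge1/\sqrt2$, and this has probability at most $2e^{-k/4}$.

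## 6. Literature Review

Smith (1984) and Bélisle, Romeijn and Smith (1993) proved convergence on bounded regions. Diaconis and Freedman (1998) treated arbitrary densities; (6) is from their Lemma 6. Their Saturn construction bounds the transitions between concentric rings in the plane, and it suggested asking for a bound valid for all shapes. Bélisle (2000) gave further examples of slow convergence.

For convex bodies and log-concave densities, polynomial bounds are due to Lovász (1999) and Lovász and Vempala (2006, 2007). For convex bodies, they were sharpened by Chen and Eldan (2022), Zhang (2026), and Kook and Vempala (2026). In those settings the known bounds are much better than Theorem 1(b).

Without convexity, the results we know of give sufficient conditions. Abbasi-Yadkori et al. (2017) study hit and run on certain smooth images of convex sets. Vempala and Wibisono (2026) analyze a different algorithm, from a warm start, under a Poincaré inequality and a volume growth condition. The hypotheses of Corollary 2 are modeled on theirs, and their dependence on the accuracy is better. For Metropolis chains under isoperimetry, see Andrieu et al. (2024) and Liu and Tong (2026). Mangoubi, Pillai and Smith (2018) show slow mixing of related samplers for particular multimodal targets. We know of no earlier geometric condition that is necessary as well as sufficient for hit and run in the generality of Corollary 1, and of no earlier form of Theorem 2 or Theorem 3.

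Several of our tools are borrowed. The stride is a variant of the step size of Lovász (1999), who showed for convex bodies that the transition laws of nearby points overlap at the scale of a step divided by $\sqrt k$. Proposition 1 adapts his method, and Theorem 1(a) says that this method loses only polynomial amounts. The function $K$ in Proposition 1 is a Metropolis flow. Rudolf and Ullrich (2018) compared hit and run with Metropolis chains, and Zhang (2026) uses a multiscale comparison of this kind. Positivity of $Q$ is due to Rudolf and Ullrich (2013).

The exponential weights in section 3 come from Gaffney (1959), Davies (1992) and Agmon (1982). What makes them applicable to hit and run is Lemma 5. Inequality (8) is a weak Poincaré inequality in the sense of Röckner and Wang (2001), and Lemma 4(a) is close to the $s$-conductance bound of Lovász and Simonovits (1993). In Lemma 3, the use of entropy increments follows Benjamini et al. (2015), and the random cosines are those of Rahimi and Recht (2007).
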